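\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\bm{X}}\newcommand{\bY}{\bm{Y}}
\newcommand{\bx}{\bm{x}}\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}
\newcommand{\uf}{\bm{u}_{\mathsf f}}\newcommand{\ub}{\bm{u}_{\mathsf b}}
\newcommand{\Rf}{R(\bX|\bY|\bm f)}\newcommand{\RSW}{R_{\mathsf{SW}}}
\newcommand{\markov}{-\!\!\circ\!\!-}
\DeclareMathOperator{\spn}{span}

\title{Distributed Computing for Finite-State and Matrix Product Functions}
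\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A function of two finite-alphabet sequences is to be computed by a decoder that holds one sequence and receives one message about the other. Optimal rates are determined for two classes of functions with memory.

The first class consists of matrix product functions with a fixed realization over any field. It contains finite automata, transducers, counters, and products in finite groups. For sources that are smooth in both components, the optimal rate is shown to be a limit of Slepian-Wolf rates of the row of the function, restricted to inputs whose two ends have minimal rank.

The second class consists of finite automata, with i.i.d.\ sources of arbitrary support. Here the optimal rate is shown to lie within an explicit $O(1/k)$ of the largest of finitely many normalized $k$-letter conditional graph entropies, so it can be computed to any accuracy. A decidable necessary and sufficient condition for the optimality of Slepian-Wolf coding follows.

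The formulas are multi-letter. Entropy rates of hidden Markov processes already occur as optimal rates, and for integer matrices the rate is not computable.
\end{abstract}

\section{Introduction}

An encoder observes $X^n$ and sends one message to a decoder, which holds $Y^n$ and must output $f_n(X^n,Y^n)$. The rate needed to reproduce $X^n$ \cite{SW} is always enough. The question is which part of $X^n$ the decoder really has to learn.

Earlier answers fall into three groups. For symbol-wise functions, Han and Kobayashi \cite{HK} found when the Slepian-Wolf rate is optimal for positive i.i.d.\ sources, and Orlitsky and Roche \cite{OR} found the optimal rate for all i.i.d.\ sources. For sensitive functions, Ahlswede and Csisz\'ar \cite{AC} showed that the Slepian-Wolf rate is optimal for positive i.i.d.\ sources. This was extended to smooth sources in \cite{KW15}.

The third group, due to Kuzuoka and Watanabe \cite{KW}, is the closest to this work. They used the fact that a code remains reliable when one symbol of the side-information is altered. In this way they found the optimal rate for informative functions on smooth sources, and for the type of a symbol-wise function on i.i.d.\ sources with restricted support. Watanabe \cite{W20} developed this method for more terminals.

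In all of these results, what the decoder must learn about $X^n$ is described symbol by symbol. Functions with memory need not admit such a description. A sliding-window function that is not informative is given in \cite[Example 6]{KW}, where more general structures are left open. In communication complexity, regular languages \cite{TT} and interleaved group products \cite{GV} have been studied with interaction allowed, but only up to constant factors. To our knowledge, the optimal rate for a general finite automaton was not known, even for positive i.i.d.\ sources.

\subsection{Contributions}

We first treat every function of the form $\iota A(x_1,y_1)\cdots A(x_n,y_n)\Omega$ with fixed matrices over any field. These are the functions computed by weighted automata \cite{BR}. They include the symbol-wise, type and modulo-sum functions of \cite{KW}, as well as its sliding-window example. For sources smooth in both components, Theorem~\ref{thm:smooth} identifies what the decoder must learn. It is the whole row $f_n(X^n,\cdot)$ on a set of arguments defined by a rank condition at the two ends of the sequence. No stationarity or ergodicity is needed.

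We then treat finite automata on i.i.d.\ sources with arbitrary support. Theorem~\ref{thm:support} gives the optimal rate as a limit with an explicit error bound. Theorem~\ref{thm:dichotomy} gives a decidable counterpart of the Han-Kobayashi dichotomy. It also shows that, when the rate is zero, a bounded number of bits suffices for each fixed positive error probability.

A small example shows why the rank condition is needed. Alice holds pairs of bits $(a_i,b_i)$, and Bob holds letters $y_i\in\{0,1,\mathsf r\}$. A machine has two one-bit registers, initially zero. When $y_i=1$ it adds $a_i$ to the first register and $b_i$ to the second. When $y_i=\mathsf r$ it clears the second. Its output is the final sum of the registers modulo $2$. The row of this function determines all but one of Alice's $2n$ bits. Nevertheless, for independent uniform inputs the optimal rate is $1$.

Several of our tools are classical: decoding by a sample from the posterior (e.g., \cite{YAG}), comparison of realizations through linear dependencies among prefixes \cite{BR}, and the minimal ideal of a finite monoid \cite{RS}. Running the decoder on altered side-information is taken from \cite{KW}. The main new point is that the effects of arbitrarily long alterations can be reproduced by alterations of bounded length (Lemmas~\ref{lem:sat}--\ref{lem:reach}).

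\subsection{Organization of Paper}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:idea} explains the converse method for invertible matrices. Sections~\ref{sec:smooth} and \ref{sec:support} treat smooth sources and restricted supports, and Section~\ref{sec:conclusion} concludes. The algebraic lemmas are proved in the appendices.

\subsection{Notation}

Alphabets are finite, and logarithms are to base $2$. Bold lower-case letters denote words, $\cX^*$ is the set of finite words over $\cX$, and $[i:j]=\{i,\dots,j\}$. A \emph{pair word} $(\bu,\bv)$ consists of words of equal length over $\cX$ and $\cY$. Products involving sets are taken elementwise. Mutual information is written $I(\cdot\wedge\cdot)$.

\section{Problem Formulation}\label{sec:problem}

Let $(\bX,\bY)=\{(X^n,Y^n)\}_{n\ge1}$ be a source, and let $\bm f=\{f_n\}$ be functions on $\cX^n\times\cY^n$. A code consists of an encoder $\varphi_n:\cX^n\to\mathcal M_n$ and a decoder $\psi_n$. Its error probability is
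\[
\varepsilon_n=\Pr\big(\psi_n(\varphi_n(X^n),Y^n)\ne f_n(X^n,Y^n)\big).
\]

\begin{definition}
The optimal rate $\Rf$ is the infimum of $\limsup_n\frac1n\log|\mathcal M_n|$ over all sequences of codes with $\varepsilon_n\to0$.
\end{definition}

By a diagonal argument, $\Rf\le R$ holds if, for every $\delta>0$, there are codes of rate at most $R+\delta$ with $\limsup_n\varepsilon_n\le\delta$.

\begin{definition}[SW Rate]
For maps $g_n$ on $\cX^n$, let $\RSW(g(\bX)|\bY)$ be the optimal rate for reproducing $g_n(X^n)$.
\end{definition}

This rate is the spectral conditional sup-entropy rate of $g_n(X^n)$ given $Y^n$, whether the encoder sees $X^n$ or only $g_n(X^n)$; see \cite{Han} and \cite[Lemma 5]{KW}.

\begin{definition}[Smooth Source \cite{KW15}]
A source is \emph{smooth with respect to} $\bY$ if there is $0<q<1$, independent of $n$, such that changing one symbol of $\by$ multiplies $P_{X^nY^n}(\bx,\by)$ by at least $q$. It is \emph{doubly smooth} if the same also holds for $\bx$.
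\end{definition}

Positive i.i.d.\ sources, positive Markov sources, and their finite mixtures are doubly smooth. For a doubly smooth source, each value of $(X_i,Y_i)$ has conditional probability at least $p=q^2/(|\cX||\cY|)$ given all other pairs. Hence a fixed pair word of length $l$ is missing from a given interval of length $k$ with probability at most
\begin{equation}\label{eq:miss}
(1-p^l)^{\lfloor k/l\rfloor}.
\end{equation}

\begin{definition}[Matrix Product and Finite-State Functions]
We call $\bm f$ a \emph{matrix product function} if there are $d\times d$ matrices $A(x,y)$ over some field, a row vector $\iota$, and a matrix $\Omega$, all independent of $n$, such that
\[
f_n(\bx,\by)=\iota A(\bx,\by)\Omega,\qquad A(\bx,\by):=A(x_1,y_1)\cdots A(x_n,y_n).
\]
We call $\bm f$ a \emph{finite-state function} if there are a finite monoid $T$, elements $h(x,y)\in T$, and a map $o$ on $T$ such that
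\[
f_n(\bx,\by)=o(h(\bx,\by)),\qquad h(\bx,\by):=h(x_1,y_1)\cdots h(x_n,y_n).
\]
\end{definition}

Finite-state functions are exactly the functions of the final state of a deterministic finite automaton reading the pairs $(x_i,y_i)$. They are matrix product functions, with the $0$-$1$ transition matrices $B(x,y)$ of the automaton.

\begin{example}\label{ex:real}
Give an automaton a register that is updated by $t\mapsto bt+e$, where $b$ is fixed and $e$ depends on the transition. Over the rationals, this machine is realized by
\[
A=\begin{pmatrix}B&E\\0&bB\end{pmatrix},
\]
where $E$ is obtained from $B$ by replacing each $1$ with the corresponding $e$. For $b=1$ the register is a counter. For large $b$ it stores an output word in base $b$. Direct sums realize tuples of such functions. The symbol-wise, type and modulo-sum functions of \cite{KW} thus have realizations in which every $A(x,y)$ is invertible.
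\end{example}

\section{Motivating Idea}\label{sec:idea}

The converse in \cite{KW} reads off information about $x_i$ by varying $y_i$. When the function has memory, the resulting list also depends on an unknown state. We therefore compare two candidates for $X^n$, and let the varied positions depend on the candidates.

Say that $J\subseteq[1:n]$ \emph{separates} $\bx$ and $\bx'$ if every $\by$ can be altered on $J$ into some $\hat\by$ with $f_n(\bx,\hat\by)\ne f_n(\bx',\hat\by)$. The sensitivity condition of \cite{AC} is of this kind with $|J|=1$.

\begin{lemma}\label{lem:replica}
Let the source be smooth with respect to $\bY$. Let $M$ be a function of $X^n$ from which $f_n(X^n,Y^n)$ can be computed, given $Y^n$, with error probability $\varepsilon$. Draw $\tilde X^n$ from the conditional law of $X^n$ given $(M,Y^n)$, conditionally independently of $X^n$. Then
\[
\Pr(\text{some set of size at most $s$ separates $X^n$ and $\tilde X^n$})\le2\varepsilon\,(|\cY|/q^3)^s.
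\]
\end{lemma}

\begin{IEEEproof}
For $\bx,\bx'$ with the same message $m$,
\[
\Pr(X^n=\bx,\tilde X^n=\bx',Y^n=\by)=\frac{P_{X^nY^n}(\bx,\by)P_{X^nY^n}(\bx',\by)}{P_{MY^n}(m,\by)}.
\]
Changing one symbol of $\by$ changes each of the three factors by a ratio in $[q,1/q]$. Thus, given $\bx$, $\bx'$ and the symbols of $Y^n$ outside $J$, every completion has probability at least $(q^3/|\cY|)^{|J|}$. If $J$ separates the pair, one of these completions gives different function values.

On the other hand, $(\tilde X^n,Y^n)$ has the same law as $(X^n,Y^n)$ and produces the same decoder output. So the two function values differ with probability at most $2\varepsilon$.
\end{IEEEproof}

\begin{proposition}\label{prop:inv}
Suppose that every $A(x,y)$ is invertible and the source is smooth with respect to $\bY$. Then $\Rf$ is the SW rate of the row $f_n(X^n,\cdot)$.
\end{proposition}

\begin{IEEEproof}
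Sending the row is sufficient. For the converse, let $\bx,\bx'$ have different rows. Put $B_i(y)=A(x_i,y)\oplus A(x_i',y)$, and let $V_i$ be the span of all vectors $(\iota,-\iota)B_1(y_1)\cdots B_i(y_i)$. The dimension of $V_i$ never decreases, so the set $J$ of positions where it increases has at most $2d$ elements.

For $i\notin J$ we have $V_i=V_{i-1}B_i(y)$ for every $y$. Hence the alterations on $J$ of any fixed $\by$ already span $V_n$. Since the rows differ, $\binom{\Omega}{\Omega}$ does not annihilate $V_n$, and so $J$ separates $\bx$ and $\bx'$. By Lemma~\ref{lem:replica}, the posterior sample has the correct row with probability tending to one.
\end{IEEEproof}

A related property of invertible matrix products is used in polynomial identity testing \cite{AGKS}. Without invertibility the proposition is false. In the example of the Introduction, $b_i$ affects the output only if no later letter is $\mathsf r$. The next section shows that all such effects are removed by a condition on the two ends of the input.

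\section{Results for Smooth Sources}\label{sec:smooth}

\subsection{Settled Words and Trimmed Rows}

\begin{definition}[Settled Word]
A pair word $(\bu,\bv)$ is \emph{settled} if $A(\bu,\bv)$ has the least rank attained by any pair word. A row vector is \emph{settled} if it lies in the row space of such a matrix.
\end{definition}

A pair word that contains a settled word is itself settled.

\begin{definition}[Trimmed Row]
Let $n\ge2w$. For $\bx\in\cX^n$, let $\cY_w(\bx)$ be the set of $\by$ such that the first $w$ pairs of $(\bx,\by)$ form a settled word and so do the last $w$ pairs. The \emph{trimmed row} $[\bx]_w$ consists of the first $w$ and last $w$ symbols of $\bx$, together with the restriction of $f_n(\bx,\cdot)$ to $\cY_w(\bx)$.
\end{definition}

The middle $n-2w$ symbols of $\by$ are unrestricted, and the definition does not involve the source. For $\bu\in\cX^*$, let $\cA(\bu)=\{A(\bu,\bv):\bv\in\cY^{|\bu|}\}$. The next two lemmas are proved in Appendices~\ref{app:sat} and \ref{app:sep}.

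\begin{lemma}\label{lem:sat}
There is a word $\uf\in\cX^*$ such that, for every settled vector $s$ and every pair word $(\bu,\bv)$,
\[
\spn\big(s\cA(\bu\uf)\big)=\spn\big(sA(\bu,\bv)\cA(\uf)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:sep}
There is a nonempty word $\bm\mu\in\cX^*$, called the \emph{marker}, with the following property. Let $\bx,\bx'\in\cX^n$ agree on the first $w$ and last $w$ positions. Let both carry $\bm\mu$ on each of $m\ge0$ disjoint intervals in $[w+1:n-w]$, and call the remaining $m+1$ possibly empty intervals of $[w+1:n-w]$ \emph{gaps}. Suppose that the last gap has length at most $l$, and that $\bx$ and $\bx'$ agree on every gap longer than $l$.

If $[\bx]_w\ne[\bx']_w$, then some set of size at most $2w+2|\bm\mu|+l$ separates $\bx$ and $\bx'$.
\end{lemma}

\subsection{Coding Theorem}

\begin{theorem}\label{thm:smooth}
For every matrix product function and every doubly smooth source,
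\[
\Rf=\lim_{w\to\infty}\RSW([\bX]_w|\bY)=\sup_w\RSW([\bX]_w|\bY).
\]
\end{theorem}

\begin{example}
Consider the machine in the Introduction, with its $4\times4$ transition matrices. A word is settled exactly when it contains $\mathsf r$. Apart from the end symbols, the trimmed row is equivalent to $(a_1,\dots,a_n)$. For every doubly smooth source, the optimal rate is therefore the SW rate of the sequence $(a_i)$ alone.
\end{example}

\begin{example}
For binary alphabets let $f_n=\sum_{i<n}x_ix_{i+1}y_i$. Use the realization of Example~\ref{ex:real} with state $x_iy_i$ and a counter. Every nonempty word has rank two and is settled. For doubly smooth sources the optimal rate is thus the SW rate of the sequence $(X_iX_{i+1})$. This sequence is not obtained from a partition of $\cX$.
\end{example}

\begin{example}
Let $\cX=\cY=G$ be a finite group and $f_n=x_1y_1x_2y_2\cdots x_ny_n$. If $\bx$ and $\bx'$ have the same row, then varying $y_1,y_2,\dots$ in turn shows that every $x_i^{-1}x_i'$ is central. Conversely, the cosets of the $x_i$ modulo the center, together with one group element, determine the row. By Proposition~\ref{prop:inv}, for sources smooth with respect to $\bY$ the optimal rate is the SW rate of the sequence of cosets.
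\end{example}

\subsection{Proof of Theorem~\ref{thm:smooth}}

We show that $\Rf\ge\RSW([\bX]_w|\bY)$ for each $w$, and then that $\Rf\le\liminf_w\RSW([\bX]_w|\bY)$.

\begin{IEEEproof}[Converse part]
Take codes of rate $R$ with $\varepsilon_n\to0$. Fix $w$ and a large integer $k$. Divide $[w+1:n-w]$ into consecutive intervals of length $k$, leaving a remainder shorter than $k$ at the end. In each interval where $\bm\mu$ occurs in $\bx$, select its first occurrence. The selected markers determine the gaps. By \eqref{eq:miss}, an interval has no marker with probability at most some $\theta_k>0$, where $\theta_k\to0$.

A gap of length $g>3k$ contains at least $g/k-2>g/(3k)$ intervals without a marker. So the expected total length of the gaps longer than $3k$ is at most $3n\theta_k$. Call $\bx$ \emph{regular} if this total is at most $n\sqrt{\theta_k}$ and the last gap has length at most $3k$. By the Markov inequality, $X^n$ is regular with probability at least $1-3\sqrt{\theta_k}-\theta_k$.

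For regular $\bx$, let $D(\bx)$ list the $2w$ end symbols, the positions of the selected markers, and the contents of the gaps longer than $3k$. For other $\bx$, let $D(\bx)$ be a failure symbol. The rate of $D$ is at most
\[
\delta_k=\frac{\log(k+1)}{k}+\sqrt{\theta_k}\log|\cX|.
\]

Let $M=(\varphi_n(X^n),D(X^n))$ and draw $\tilde X^n$ as in Lemma~\ref{lem:replica}. If $X^n$ is regular, the pair $(X^n,\tilde X^n)$ satisfies the hypotheses of Lemma~\ref{lem:sep} with $l=3k$. Therefore
\[
\Pr\big([\tilde X^n]_w\ne[X^n]_w\big)\le3\sqrt{\theta_k}+\theta_k+2\varepsilon_n(|\cY|/q^3)^{2w+2|\bm\mu|+3k}.
\]
Fixing the randomness of the decoder gives a code for $[X^n]_w$ with at most this error and with rate at most $R+\delta_k$. Letting $n\to\infty$ and then $k\to\infty$ proves $\RSW([\bX]_w|\bY)\le R$.
\end{IEEEproof}

\begin{IEEEproof}[Direct part]
The encoder sends $[X^n]_w$ by a Slepian-Wolf code. The decoder can then evaluate $f_n$ whenever $Y^n\in\cY_w(X^n)$. Apply \eqref{eq:miss} to a fixed settled word. It shows that $\Pr(Y^n\notin\cY_w(X^n))\to0$ as $w\to\infty$, uniformly in $n$. The diagonal argument gives the claimed bound.
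\end{IEEEproof}

\section{Results for Restricted Supports}\label{sec:support}

In this section $\bm f$ is a finite-state function, and the source is i.i.d.\ with law $P_{XY}$ and arbitrary support $\cS$. We say that $\bv$ is \emph{legal} for $\bu$ if every pair of $(\bu,\bv)$ lies in $\cS$. We may assume that $P_X$ is positive and that the elements $h(x,y)$ with $(x,y)\in\cS$ generate $T$.

\subsection{Contexts of a Block}

We use the following standard facts \cite[Appendix A]{RS}. A finite monoid $N$ has a unique minimal two-sided ideal $\cK(N)$, and a surjective homomorphism maps minimal ideal onto minimal ideal. For $a\in\cK(N)$ and $b\in N$,
\begin{equation}\label{eq:green}
a\in abN\quad\text{and}\quad a\in Nba.
\end{equation}
If $e$ is the idempotent power of $a\in\cK(N)$, then $ea=ae=a$, and $eNe$ is a group with identity $e$.

The encoder does not know $h(\bu,\bv)$, but it knows the set
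\[
\Lambda(\bu)=\{h(\bu,\bv):\bv\text{ is legal for }\bu\}.
\]
Since $\Lambda(\bu\bu')=\Lambda(\bu)\Lambda(\bu')$, these sets form a finite monoid $\cL$. The pairs $(h(\bu,\bv),\Lambda(\bu))$ with $\bv$ legal form a finite monoid $\Pi$.

\begin{definition}[Core]
The \emph{core} of $\sigma\in\cK(\cL)$ is $\sigma^\circ=\{s:(s,\sigma)\in\cK(\Pi)\}$.
\end{definition}

A long random pair word is mapped into $\cK(\Pi)$ with probability tending to one, because it contains a fixed word with this property. Since $\cK(\Pi)$ is an ideal, for $\bv$ legal for $\bu$ we have
\begin{equation}\label{eq:core}
\sigma^\circ h(\bu,\bv)\subseteq(\sigma\Lambda(\bu))^\circ,\qquad h(\bu,\bv)\sigma^\circ\subseteq(\Lambda(\bu)\sigma)^\circ.
\end{equation}
The next lemma, proved in Appendix~\ref{app:reach}, says that the whole core can be reached by altering only the two ends of a word.

\begin{lemma}\label{lem:reach}
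If $\alpha,\beta\in\cK(\cL)$, $\lambda\in\cL$ and $t\in\lambda$, then $(\alpha\lambda\beta)^\circ\subseteq\alpha t\beta$.
\end{lemma}

\begin{definition}[Block Function]
Fix $\tau\in\cK(\cL)$. A \emph{context} of $\bu$ is a pair $(a,b)$ such that $a\in\tau^\circ$, and $b\in\beta^\circ$ for some $\beta\in\cK(\cL)$ with $\tau\Lambda(\bu)\beta=\tau$. For $\bv$ legal for $\bu$, let $F_\tau(\bu,\bv)$ consist of $\Lambda(\bu)$ and the list of values $o(a\,h(\bu,\bv)\,b)$ over all contexts $(a,b)$ of $\bu$.
\end{definition}

Put
\begin{equation}\label{eq:Hk}
H_k(\tau)=\min I(W\wedge X^k|Y^k).
\end{equation}
The minimum is over random tables $W$, that is, functions on $\cY^k$, such that $W\markov X^k\markov Y^k$ and $W(Y^k)=F_\tau(X^k,Y^k)$ almost surely. This is the conditional graph entropy associated with $F_\tau$. By \cite{OR}, it is the optimal rate for computing $F_\tau$ symbol-wise on i.i.d.\ copies of $(X^k,Y^k)$.

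\subsection{Coding Theorem}

The sequence $\Lambda(X^i)$ is a Markov chain on $\cL$. By \eqref{eq:green}, each set $\tau\cL$ with $\tau\in\cK(\cL)$ is a closed irreducible class. Let $l_1$ be the mean time for the chain to enter $\cK(\cL)$. Let $l_2$ be the largest mean time to hit $\tau$ from $\sigma$, over $\tau\in\cK(\cL)$ and $\sigma\in\tau\cL$. Set
\[
c=\log(|T||\cL|)+(l_1+l_2)\log|\cX|.
\]

\begin{theorem}\label{thm:support}
For every finite-state function, every i.i.d.\ source and every $k\ge1$,
\[
\Big|\Rf-\frac1k\max_{\tau\in\cK(\cL)}H_k(\tau)\Big|\le\frac ck.
\]
\end{theorem}

Each $H_k(\tau)$ is the value of a finite convex program, and $l_1,l_2$ are obtained from linear equations. So for rational $P_{XY}$ the optimal rate can be computed to any prescribed accuracy.

A \emph{$\tau$-collision} is a pair of distinct words $\bu,\bu'$ of equal length such that some $\bv$ is legal for both, and $F_\tau(\bu,\bv)=F_\tau(\bu',\bv)$ for every such $\bv$. Collisions play the role that diamonds play in symbolic dynamics \cite{LM}.

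\begin{theorem}\label{thm:dichotomy}
Let $\bm f$ be a finite-state function and let the source be i.i.d.
\begin{enumerate}
\item $\Rf=H(X|Y)$ if and only if some $\tau\in\cK(\cL)$ has no $\tau$-collision. This condition depends on the source only through $\cS$, and it is decidable.
\item If $\Rf=0$, then for every $\delta>0$ there are codes with $\varepsilon_n\le\delta$ and $|\mathcal M_n|$ bounded in $n$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:trans}
Theorem~\ref{thm:support} and the first part of Theorem~\ref{thm:dichotomy} also apply to automata that output a symbol $Z_i\in\mathbb F_2^e$ at every step. Give the decoder independent uniform $Y_i'\in\mathbb F_2^e$, and replace the output word by the bit $\sum_i\langle Z_i,Y_i'\rangle$. The new function is finite-state and can be computed from the old one.

Conversely, take a code for the new function with error $\varepsilon$. Outside a set of $(\bx,\by)$ of probability at most $4\varepsilon$, it errs on less than a quarter of the values of $(Y_i')$. Distinct linear forms differ on half of these values, so the output word can be recovered. The two optimal rates are therefore equal.
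\end{remark}

\begin{remark}
Let each $X_i$ be a random map of a finite state set, chosen so that the states form a prescribed irreducible Markov chain. Let $Z_i$ be a function of the state. By Remark~\ref{rem:trans}, the entropy rate of this hidden Markov process is the optimal rate of a one-bit finite-state function. A general closed form in Theorem~\ref{thm:support} would thus also give one for Blackwell's problem \cite{Bla}.
\end{remark}

\begin{remark}
The rate is not computable for all matrix product functions. Let $X$ and $Y$ be independent and uniform, with $X$ binary, and let $B_y$ be integer matrices. Let $f_n$ be $B_{y_1}\cdots B_{y_n}$ multiplied by the integer with binary expansion $1x_1\cdots x_n$. Tensor products and direct sums give a realization. The optimal rate is $0$ if some product of the $B_y$ vanishes, and it is $1$ otherwise. Deciding between these cases is impossible even for $3\times3$ matrices \cite{Pat}.
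\end{remark}

\subsection{Proof of Theorem~\ref{thm:support}}

Fix $k$ and $\tau$. Let $E$ be the event $\Lambda(X^n)=\tau$, and let $n_0=\lceil\sqrt n\rceil$. Extend the source to an infinite i.i.d.\ sequence and parse it as follows. The first \emph{block} consists of the $k$ positions after the first time $i\ge n_0$ with $\Lambda(X^i)=\tau$. Each later block consists of the $k$ positions after the first such time at or after the end of the preceding block.

If $E$ holds and $\Lambda(X^{n_0})\in\cK(\cL)$, then \eqref{eq:green} gives $\Lambda(X^{n_0})\in\tau\cL$. Given the event $\Lambda(X^{n_0})\in\tau\cL$ alone, the blocks are i.i.d.\ with law $P_{XY}^k$. The distances between their starts are i.i.d.\ with mean $k+g$, where $0\le g\le l_2$. For $0<\delta<1$ and $m=\lfloor(1-\delta)n/(k+g)\rfloor$, the law of large numbers gives
\begin{equation}\label{eq:lln}
\Pr(E\text{ holds and fewer than $m$ blocks end by time }n-n_0)\to0.
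\end{equation}

\begin{IEEEproof}[Converse part]
Take codes of rate $R$ with $\varepsilon_n\to0$. The state $\tau$ is recurrent and reachable. We can therefore restrict attention to a subsequence of $n$ on which $\Pr(E)\ge\pi$ for some $\pi>0$. Fix $w$, and let $M$ be the message together with the last $w$ symbols of $X^n$.

For $n_0\le i\le n-n_0-k$, call $i$ \emph{good} if the following two conditions hold.
\begin{itemize}
\item The parts of $X^n$ on $[1:w]$, $[i-w+1:i]$ and $[n-w+1:n]$ are each mapped by $\Lambda$ into $\cK(\cL)$.
\item The code is correct on $(X^n,\by)$ for every legal $\by$ that agrees with $Y^n$ outside these three windows and $[i+1:i+k]$.
\end{itemize}
Let $p$ be the least positive value of $P_{Y|X}$, and let $\theta_w=\Pr(\Lambda(X^w)\notin\cK(\cL))$, so that $\theta_w\to0$. Each legal completion of $Y^n$ on these positions has conditional probability at least $p^{3w+k}$. Hence
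\begin{equation}\label{eq:good}
\Pr(i\text{ is not good})\le3\theta_w+p^{-(3w+k)}\varepsilon_n.
\end{equation}

Condition on $E$ and on a prefix $X^i=x^i$ after which a block starts. Let $(U,V)$ be this block, and let $Y^-$ be the part of $Y^n$ outside it. Write $U=U'U''$, where $U''$ is the shortest suffix with $\Lambda(U'')\in\cK(\cL)$, or $U''=U$ if there is none. Write $\mathrm{mid}$ for the positions $[i+k+1:n-w]$ and $\mathrm{end}$ for the last $w$ positions. Put $t=h(X_{\mathrm{mid}},Y_{\mathrm{mid}})$.

We construct a table $W$ from $(M,Y^-,\Lambda(U),U'',t)$ such that $W(V)=F_\tau(U,V)$ whenever $i$ is good. If $\Lambda(U'')\notin\cK(\cL)$, then $U$ is known and this is immediate.

Otherwise, fix $\bv=\bv'\bv''$, split in the same way as $U$, and a context $(a,b)$ with $b\in\beta^\circ$. By Lemma~\ref{lem:reach}, we can alter $Y^i$ in its first $w$ and last $w$ positions into a word $\by^a$ that is legal for $x^i$ and satisfies $h(x^i,\by^a)=a$.

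For the right side, \eqref{eq:green} gives $\nu\in\cL$ with $\Lambda(U'')=\nu\tau\Lambda(U)$. On $E$ it follows that
\[
\Lambda(U'')\beta=\nu\tau=\Lambda(U'')\Lambda(X_{\mathrm{mid}})\Lambda(X_{\mathrm{end}}).
\]
By \eqref{eq:core} and Lemma~\ref{lem:reach}, there are legal words $\tilde\bv,\tilde\by$ with
\[
h(U'',\bv'')\,b=h(U'',\tilde\bv)\,t\,h(X_{\mathrm{end}},\tilde\by).
\]
Define the $(a,b)$ entry of $W(\bv)$ as the output of the given decoder on the side-information $\by^a\bv'\tilde\bv\,Y_{\mathrm{mid}}\tilde\by$. All choices are made by a fixed rule, and the entry is arbitrary when a choice is impossible. If $i$ is good and $\bv$ is legal for $U$, this entry equals $o(a\,h(U,\bv)\,b)$, as required.

The table is a function of $(X^n,Y^-)$, so $W\markov U\markov V$. Given $\Lambda(U)$, the pair $(U,V)$ is independent of $Y^-$. Under the present conditioning we thus have
\begin{equation}\label{eq:info}
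I(W\wedge U|V)\le\log|\cL|+I(M\wedge U|Y^n)+H(U'')+\log|T|.
\end{equation}

All states $\tau\Lambda(\bu)$ with $\bu\in\cX^k$ lie in one cyclic class of the chain on $\tau\cL$. By the convergence theorem for finite Markov chains, the conditional law of $U$ tends to $P_X^k$, uniformly in $(i,x^i)$. The reversed words $U''$ form a prefix-free set, with mean length at most $l_1$ under $P_X^k$. So $H(U'')\le l_1\log|\cX|+o(1)$.

Define $H_k^\gamma$ as in \eqref{eq:Hk}, but allow the table to err with probability $\gamma$, and allow the law of $X^k$ to move by $\gamma$ in total variation. The channel $P_{Y|X}^k$ is kept fixed. Compactness gives $H_k^\gamma\to H_k(\tau)$ as $\gamma\to0$. Put $c_1=\log(|T||\cL|)+l_1\log|\cX|$. Whenever $\Pr(i\text{ is not good}\mid x^i,E)\le\gamma$, inequality \eqref{eq:info} gives
\[
I(M\wedge U|Y^n,X^i=x^i,E)\ge H_k^\gamma-c_1-o(1).
\]

The blocks are disjoint, and the start of each is determined by the preceding symbols. The chain rule therefore gives
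\[
\log|\mathcal M_n|+w\log|\cX|\ge I(M\wedge X^n|Y^n,E)\ge\sum_{(i,x^i)}\Pr(x^i|E)\,I(M\wedge U|Y^n,X^i=x^i,E).
\]
The sum runs over the starts of blocks that end by time $n-n_0$. By \eqref{eq:lln}, its total weight is at least $(1-o(1))n/(k+l_2)$. By \eqref{eq:good} and the Markov inequality, the terms with $\Pr(i\text{ is not good}\mid x^i,E)>\gamma$ have weight at most $n(3\theta_w+o(1))/(\gamma\pi)$.

Let $n\to\infty$, then $w\to\infty$, and then $\gamma\to0$. Since $H_k(\tau)\le k\log|\cX|$, we obtain
\[
R\ge\frac{H_k(\tau)-c_1}{k+l_2}\ge\frac{H_k(\tau)-c}{k}
\]
for every $\tau\in\cK(\cL)$.
\end{IEEEproof}

\begin{IEEEproof}[Direct part]
With probability tending to one, the first $n_0$ pairs and the last $n_0$ pairs are both mapped into $\cK(\Pi)$. The encoder sends $\tau=\Lambda(X^n)$ and parses $X^n$ accordingly. It declares an error in the event of \eqref{eq:lln}.

Otherwise, let $(U_j,V_j)$, $j\le m$, be the first $m$ blocks. The encoder sends the $n-mk$ symbols outside these blocks and the values $\Lambda(U_j)$. Reading from left to right, the decoder can now locate the blocks. The encoder also sends the message of an Orlitsky-Roche code of rate $H_k(\tau)+\delta$ per block, from which the decoder obtains every $F_\tau(U_j,V_j)$. For each of the finitely many $\tau$, the error of this code vanishes given $\Lambda(X^{n_0})\in\tau\cL$.

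The decoder picks words $\hat U_j$ for which $V_j$ is legal and $F_\tau(\hat U_j,V_j)=F_\tau(U_j,V_j)$. It evaluates $f_n$ with these words in place of the $U_j$.

To check the result, make the replacements one at a time. They preserve all values of $\Lambda$. By \eqref{eq:core}, the products to the left and right of the current block form a context of that block. So no replacement changes the function value.

The number of bits sent is at most
\[
m\big(H_k(\tau)+\delta+\log|\cL|\big)+(n-mk)\log|\cX|+O(1).
\]
Dividing by $n$ and letting $\delta\to0$ gives a rate of at most $(\max_\tau H_k(\tau)+c)/k$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\begin{IEEEproof}[Part 1]
Suppose that $\tau$ has no collision, and let $W$ be feasible in \eqref{eq:Hk}. Two words that occur with the same table have the same value of $F_\tau$ at every common legal $\bv$. If they are distinct, they therefore have no common legal $\bv$. Thus $(W,Y^k)$ determines $X^k$, and $H_k(\tau)=kH(X|Y)$ for all $k$. Theorem~\ref{thm:support} gives $\Rf=H(X|Y)$.

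Now let $\bu,\bu'$ be a $\tau$-collision of length $k$. Parse $X^N$ greedily into disjoint sub-blocks of length $k$, each starting after a time $i\le N-k$ with $\tau\Lambda(X^i)=\tau$. Let $W$ be obtained by replacing every sub-block equal to $\bu$ or $\bu'$ with a blank.

Since $\Lambda(\bu)=\Lambda(\bu')$, the preimage of $W$ consists of all fillings of the blanks by $\bu$ and $\bu'$. Replacing one sub-block at a time and using \eqref{eq:core} shows that $(W,Y^N)$ determines $F_\tau(X^N,Y^N)$. Hence
\[
H_N(\tau)\le NH(X|Y)-H(X^N|W,Y^N).
\]
Given $(W,Y^N)$, the fillings of different blanks are independent. Each sub-block contributes the same positive expected entropy, because $\bu$ and $\bu'$ have a common legal word. The expected number of sub-blocks grows linearly in $N$, so the last term does too. If every $\tau$ has a collision, Theorem~\ref{thm:support} gives $\Rf<H(X|Y)$.

Finally, whether $(\bu,\bu')$ is a collision depends only on $\Lambda(\bu)$, $\Lambda(\bu')$, whether $\bu\ne\bu'$, and the set of pairs $(h(\bu,\bv),h(\bu',\bv))$ over common legal $\bv$. These data define a homomorphism from $(\cX\times\cX)^*$ to a finite monoid, whose image can be enumerated.
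\end{IEEEproof}

\begin{IEEEproof}[Part 2]
If the rate is zero, then $H_k(\tau)\le c$ for all $k$ and $\tau$. For an optimal $W$ put
\[
\xi=\log\frac{P(W|X^k)}{P(W|Y^k)}.
\]
The one-shot Wyner-Ziv bound of \cite{LA} gives a code for $F_\tau$ with $L$ messages and error at most $\mathbb E\min(1,2^\xi/L)$. We have $\mathbb E\xi\le c$, and the negative part of $\xi$ has mean at most one. So the error is at most $(c+1)/s+2^s/L$ for every $s>0$, uniformly in $k$.

Choose $w$ so that, with probability at least $1-\delta/2$, the first $w$ and last $w$ pairs are both mapped into $\cK(\Pi)$, and the chain visits every state of its class during $[w:2w]$. The encoder sends the first $2w$ symbols, the last $w$ symbols, and $\tau=\Lambda(X^n)$. It then applies the one-shot code to $[i+1:n-w]$, where $i$ is the first time in $[w:2w]$ with $\Lambda(X^i)=\tau$.

The value of $f_n$ is one entry of $F_\tau$ for this block, and the decoder knows which. There are at most $(w+1)|\cL|$ choices of $(i,\tau)$. By the union bound, some $L$ independent of $n$ makes the total error of these codes at most $\delta/2$.
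\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We determined the optimal rate for matrix product functions on doubly smooth sources, and for finite-state functions on all i.i.d.\ sources. Both converses rest on one fact: once the transient behavior of the machine is removed, short alterations of the side-information reveal everything that long ones do.

Restricted supports are treated here only for finite memory. For unbounded counters, the single-letter formula of \cite{KW} for the type is not contained in Theorem~\ref{thm:support}, and a common extension would be of interest. Our results also do not determine the rates with interaction or with two separate encoders.

\appendices

\section{Proof of Lemma~\ref{lem:sat}}\label{app:sat}

For a row vector $s$, put $\rho(s,\bu)=\dim\spn(s\cA(\bu))$ and $\rho(s)=\max_{\bu}\rho(s,\bu)$. Clearly $\rho(sA(\bu,\bv))\le\rho(s)$. Each set $\{s:\rho(s,\bu)<m\}$ is defined by the vanishing of minors, so it is Zariski closed. We use twice the fact that a descending chain of Zariski closed sets stabilizes, which holds over any field.

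We first show that
\begin{equation}\label{eq:rho}
\rho(sA(\bu,\bv))=\rho(s)\quad\text{for settled }s.
\end{equation}
Let $s$ lie in the row space $V$ of a product $Z$ of minimal rank, and put $G=A(\bu,\bv)Z$. The product $ZG$ has the same rank as $Z$, so $G$ acts as an automorphism of $V$.

The closed set $C=\{s'\in V:\rho(s')<\rho(s)\}$ satisfies $CG\subseteq C$. The chain $C\supseteq CG\supseteq CG^2\supseteq\cdots$ stabilizes, and hence $CG=C$. Since $s\notin C$, we have $sG\notin C$. Thus $\rho(s)\le\rho(sG)\le\rho(sA(\bu,\bv))$, which proves \eqref{eq:rho}.

For $1\le m\le d$, let $C_m(\bu)$ be the set of $s$ with $\rho(s,\bu')<m$ for every prefix $\bu'$ of $\bu$. These closed sets can only shrink when $\bu$ is extended. So there is a word $\uf$ such that no extension of it shrinks any of them.

Let $s$ be settled with $m=\rho(s)\ge1$. By \eqref{eq:rho}, some extension $\uf\bu$ satisfies $\rho(s,\uf\bu)=m$. Hence $s\notin C_m(\uf\bu)=C_m(\uf)$. We conclude that every settled $s$ attains $\rho(s)$ at some prefix of $\uf$. This is trivial when $\rho(s)=0$.

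Apply this conclusion to the settled vector $s'=sA(\bu,\bv)$, and let $\bu'$ be the prefix obtained. Then $\spn(s'\cA(\bu'))$ has dimension $\rho(s')=\rho(s)$. It is contained in $\spn(s\cA(\bu\bu'))$, whose dimension is at most $\rho(s)$. The two spaces are therefore equal. Multiplying both by the matrices of the rest of $\uf$ proves the lemma.\hfill$\square$

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

Let $(\bm z,\tilde{\bm z})$ be a nonempty settled word. Take $\uf$ from Lemma~\ref{lem:sat} applied to $\bar A=A\oplus A$, which has the same settled words as $A$. Vectors of the form $(s,0)$ show that $\uf$ also works for $A$. Applying Lemma~\ref{lem:sat} to the transposed matrices and reversing the resulting word gives a word $\ub$ with the mirror property for column vectors. Put $\bm\mu=\bm z\uf\ub$.

\emph{The separating set.}
Let $c_0=w$ and $c_{m+1}=n-w$. For $1\le j\le m$, let $c_j$ be the last position of $\uf$ in the $j$th marker. Let $\mathcal P_j$ be the set of $\bm p\in\cY^{c_j}$ whose first $w$ symbols form a settled word with those of $\bx$. Let $\mathcal Q_j$ be the set of $\bm s\in\cY^{n-c_j}$ with the corresponding property at the end. Then $\cY_w(\bx)=\cY_w(\bx')=\mathcal P_j\mathcal Q_j$.

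Extend $f_n(\bx,\bm p\bm s)$ linearly in $\bm p$ to formal linear combinations $\xi$ of elements of $\mathcal P_j$. Put
\[
N_j=\{\xi:f_n(\bx,\xi\bm s)=0\text{ for all }\bm s\in\mathcal Q_j\},
\]
and define $N_j'$ in the same way from $\bx'$. Appending a word of length $c_j-c_{j-1}$ maps $N_{j-1}$ into $N_j$, and $N'_{j-1}$ into $N_j'$.

Let $j$ be the least index in $[1:m]$ with $N_j\ne N_j'$, or $j=m+1$ if there is none. Let $J$ consist of the $2w$ end positions, the markers numbered $j-1$ and $j$ when they exist, and the $j$th gap if its length is at most $l$. This set has the required size and does not depend on $\by$. We now fix $\by$ and show that it can be altered on $J$ to give different function values.

\emph{Local prefixes and suffixes.}
If $j=1$, call every element of $\mathcal P_0$ \emph{local}. If $j>1$, call $\bm p\in\mathcal P_{j-1}$ local if it equals $\tilde{\bm z}$ on the $\bm z$ part of marker $j-1$, and equals $\by$ between position $w$ and that marker.

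Every element of $\mathcal P_{j-1}$ is congruent, modulo $N_{j-1}\cap N'_{j-1}$, to a combination of local prefixes. For $j=1$ this is trivial. For $j>1$, the state vector after $w$ symbols is settled, so Lemma~\ref{lem:sat} gives such a congruence modulo $N_{j-1}$. Moreover $N_{j-1}=N'_{j-1}$ by the choice of $j$.

If $j=m+1$, call every element of $\mathcal Q_j$ local. Otherwise, call $\bm s\in\mathcal Q_j$ local if it equals $\by$ between marker $j$ and the last $w$ positions.

We claim that there are a combination $\xi$ of elements of $\mathcal P_j$ and a local $\bm s$ with
\[
f_n(\bx,\xi\bm s)\ne f_n(\bx',\xi\bm s).
\]
For $j=m+1$ this follows from $[\bx]_w\ne[\bx']_w$. For $j\le m$, by symmetry we may take $\xi\in N_j\setminus N_j'$. The mirror property of $\ub$ then gives a local $\bm s$ with $f_n(\bx',\xi\bm s)\ne0$, whereas $f_n(\bx,\xi\bm s)=0$.

Without changing either value, we can replace $\xi$ by a combination of words $\bm p\bv$ with $\bm p$ local. Hence some $\hat\by=\bm p\bv\bm s$, with $\bm p$ and $\bm s$ local, satisfies $f_n(\bx,\hat\by)\ne f_n(\bx',\hat\by)$. This word agrees with $\by$ outside $J$ and the $j$th gap. If that gap has length at most $l$, we are done.

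\emph{A long gap.}
Otherwise $j\le m$, and $\bx$ and $\bx'$ carry the same word $\bm g$ on the gap. Let $\sigma=(a,-a')$, where $a$ and $a'$ are the state vectors of $(\bx,\hat\by)$ and $(\bx',\hat\by)$ just before the gap. This vector is settled for $\bar A$. For $j=1$ the reason is that the first $w$ pairs are common and settled. For $j>1$ it is that marker $j-1$ is common and carries $(\bm z,\tilde{\bm z})$.

We can write
\[
0\ne f_n(\bx,\hat\by)-f_n(\bx',\hat\by)=\sigma\,\bar A(\bm g\bm z\uf,\hat\bv)\,C,
\]
where $\hat\bv$ is the corresponding part of $\hat\by$, and $C$ depends only on positions after $c_j$. By Lemma~\ref{lem:sat}, the vector $\sigma\bar A(\bm g\bm z\uf,\hat\bv)$ is a linear combination of vectors $\sigma\bar A(\bm g\bm z\uf,\bv^*)$ in which $\bv^*$ equals $\by$ on the $\bm g\bm z$ part. One of these vectors has a nonzero product with $C$. Replacing $\hat\bv$ by that $\bv^*$ gives different function values at a word that agrees with $\by$ outside $J$.\hfill$\square$

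\section{Proof of Lemma~\ref{lem:reach}}\label{app:reach}

We first show that
\begin{equation}\label{eq:row}
a\lambda\beta=at\beta\quad\text{for every }a\in\cK(T).
\end{equation}
Put $B=at\beta$, so that $B\subseteq a\lambda\beta$. Pick $b\in B$. By \eqref{eq:green}, $a=bb'$ for some $b'\in T$, and $b'$ belongs to some $\nu\in\cL$.

Let $\epsilon$ be the idempotent power of $\beta$. Then $B\epsilon=B$, and $\gamma=\epsilon\nu\lambda\beta$ lies in the finite group $\epsilon\cL\epsilon$. We have $B\gamma\supseteq a\lambda\beta\supseteq B$. If $r$ is the order of $\gamma$, then
\[
B\subseteq B\gamma\subseteq\cdots\subseteq B\gamma^r=B\epsilon=B.
\]
So $B\gamma=B$, which proves \eqref{eq:row}.

Now let $\sigma=\alpha\lambda\beta$ and $s\in\sigma^\circ$. Let $(e,\eta)$ be the idempotent power of $(s,\sigma)$ in $\Pi$. Then $e\in\eta\cap\cK(T)$, $es=s$ and $\eta\sigma=\sigma$. By \eqref{eq:green}, $\alpha\in\sigma\cL$, and therefore $\eta\alpha=\alpha$.

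Write $s=s_1s_2s_3$ with $s_1\in\alpha$, $s_2\in\lambda$ and $s_3\in\beta$. The element $a=es_1$ lies in $\alpha\cap\cK(T)$. By \eqref{eq:row},
\[
s=es\in a\lambda\beta=at\beta\subseteq\alpha t\beta.
\]
This proves the lemma.\hfill$\square$

\end{document}
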